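# Certified Graph for Unimodal Ranking Bandit: Tight Finite-Time Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment of $L$ items to $K$ positions under the relaxed unimodality assumption of Gauthier et al. (2021), which covers the Position-Based Model (PBM) with an unknown order of positions. Their algorithm, GRAB, has regret at most $\sum_b 8\log T/\Delta_b+O(\log\log T)$. The sum runs over $L-1$ neighbors of the best recommendation, and the remainder hides factors exponential in $K$. We introduce CRAB (for *Certified graph for unimodal RAnking Bandit*), a polynomial-time algorithm which only needs $L$ and $K$. The asymptotic coefficient in its bound is at least eight times smaller, and at every horizon its regret is
$$O\Big(\frac{L}{\Delta}\log T+\frac{LK+K^2\log K}{\Delta}\log\frac{2L\min\{T,1/\delta\}}{\Delta}\Big)$$
with a universal constant. Here $\Delta$ is the smallest reward gap, and $\delta$ is the smallest difference between two click probabilities in the best recommendation. A lower bound matches both terms up to a universal constant when $L>\max\{2K,K\log K\}$, $\Delta\le1/12$, and both $T$ and $1/\delta$ exceed $(L/\Delta)^4$. The asymptotic coefficient is exactly optimal on an open set of instances.

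## 1. Introduction

A recommender system fills the $K$ positions of a web page with items from a catalogue of size $L$, and learns from the clicks. If each item–position pair may have its own click probability, there are $LK$ parameters, and the regret is in general at least of order $LK\log T/\Delta$. Gauthier et al. (2021) showed that a local property brings the coefficient of $\log T$ down to $L/\Delta$. Rank the positions of a recommendation by click probability. Their *relaxed unimodality* asks that every sub-optimal recommendation be improved by swapping two consecutive positions of this ranking, or by replacing the item at its last position.

These moves define a graph which depends on the unknown click probabilities, so the graph has to be learned. The analysis of GRAB moves the cost of learning it into an $O(\log\log T)$ remainder. That remainder is a sum over all $L!/(L-K)!$ recommendations, and it involves the inverse squares of gaps attached to each of them. The theorem therefore leaves open how much regret is needed at a given horizon.

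We answer this question and also sharpen the leading term. First, we give an algorithm, CRAB, whose bound replaces the constant 8 by 2 at every horizon, and asymptotically by 1 for swaps and $1/2$ for replacements. Its remainder is bounded in $T$, is of order $LK/\Delta$ up to logarithms, and depends only logarithmically on the gap $\delta$ which separates the positions. Secondly, we prove that a term of order $(LK/\Delta)\log(1/\delta)$ is unavoidable, and that the constants 1 and $1/2$ cannot be lowered. The upper bound rests on an inequality for bipartite matchings which also improves the analysis of optimistic algorithms on unstructured instances.

Section 2 reviews earlier work and Section 3 fixes the setting. CRAB is described in Section 4 and analyzed in Section 5. Section 6 states the lower bounds, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Related Work

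Table 1 lists the closest guarantees.

*Table 1. Regret upper bounds. The meaning of $\Delta$ varies between rows, $D=2LK+4K^2\log K$, and $\Lambda_T=\log(2L\min\{T,1/\delta\}/\Delta)$.*

| Algorithm | Handled settings | Regret |
|---|---|---|
| CRAB (this paper) | relaxed unimodality | $\sum_b\frac{2}{\Delta_b}\log T+O(D\Lambda_T/\Delta)$, universal constant |
| GRAB (Gauthier et al., 2021) | relaxed unimodality | $\sum_b\frac{8}{\Delta_b}\log T+O(\log\log T)$, instance-dependent constant |
| UniRank (Gauthier et al., 2022) | PBM with known order of positions, cascade model | $O(L\log T/\Delta)$ as $T\to\infty$ |
| FTRL-PBM (Chen et al., 2022) | PBM | $O(LK\log T/\Delta)$ |
| CombUCB1 (Kveton et al., 2015) | any click matrix | $O(LK^2\log T/\Delta)$ |
| ESCB-type indices (Combes et al., 2015; Degenne & Perchet, 2016) | any click matrix | $O(LK\log^2K\log T/\Delta)$ as $T\to\infty$ |

Under PBM (Richardson et al., 2007) the click matrix has rank one. Lagrée et al. (2016) treat known position weights, and Komiyama et al. (2017) reach the optimal asymptotic constant when only their order is known. Gaudel & Rodet (2022) carry the method of GRAB over to rank-one monopartite matchings, again with an $O(\log\log T)$ remainder. These results do not apply to the whole relaxed unimodal class. Neither do the minimax results of Chen et al. (2026), which concern multinomial logit choices.

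Unimodal bandits on a known graph are solved asymptotically by Combes & Proutière (2014). For general model classes satisfying regularity conditions, the optimal constant of Graves & Lai (1997) is attained or approached by Combes et al. (2017), Dong & Ma (2023) and Wagenmaker & Foster (2023). The last of these gives non-asymptotic bounds in terms of an abstract complexity measure. These methods optimize over all arms and all alternative instances. We are not aware of a polynomial-time version for the present class, nor of an earlier tight finite-time bound for it.

CRAB borrows several ideas. The neighborhoods are those of GRAB, and its search rule is CombUCB1 with a wider radius. Finding a candidate at low confidence and verifying it at high confidence is the scheme that Karnin (2016) used for best-arm identification. The tests rely on the classical method of mixtures (see Kaufmann & Koolen, 2021).

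Chen et al. (2022) split the regret of a recommendation among its item–position pairs, using the rank-one structure. Our Lemma 1 gives such a splitting for any matrix with a unique optimum. It is motivated by the fact that dense Eulerian digraphs contain short cycles (Huang et al., 2013).

## 3. Learning to Rank in a Semi-Bandit Setting

Let $2\le K\le L$ and $[n]=\{1,\dots,n\}$. A *cell* is a pair $e=(i,k)\in[L]\times[K]$, and an instance is a matrix $\rho\in[0,1]^{L\times K}$. A recommendation $a=(a_1,\dots,a_K)$ is a list of distinct items, which we identify with its set of cells $\{(a_k,k)\}$.

At iteration $t$ the algorithm recommends $a(t)$. It observes one click indicator per position, and these are independent Bernoulli variables with means $\rho_{a_k(t),k}$. With $\mu_a=\sum_{e\in a}\rho_e$ and $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, the regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{a(t)}\Big].$$
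Throughout, $c$ denotes a positive universal constant which may change between occurrences.

### 3.1. Modeling Assumptions

A *ranking* is a permutation $\pi$ of the positions. Let $\Pi(a)$ be the set of rankings such that $\rho_{a_{\pi_1},\pi_1}\ge\dots\ge\rho_{a_{\pi_K},\pi_K}$. The neighborhood $\mathcal N_\pi(a)$ has $L-1$ elements. They are obtained from $a$ by swapping the items at positions $\pi_k$ and $\pi_{k+1}$ for some $k<K$, or by putting an undisplayed item at position $\pi_K$.

**Assumption 1** (Relaxed Unimodality; Gauthier et al., 2021). *If $\Delta_a>0$ and $\pi\in\Pi(a)$, then $\mu_b>\mu_a$ for some $b\in\mathcal N_\pi(a)$.*

**Assumption 2** (Uniqueness). *There is a single optimal recommendation $a^*$, and $\Pi(a^*)$ has a single element $\pi^*$.*

Theorem 1 of Gauthier et al. (2021) is stated in terms of the same unique pair $(a^*,\pi^*)$. There, the uniqueness of $\pi^*$ is deduced from that of $a^*$. This deduction is valid under PBM but not for every matrix satisfying Assumption 1 (see Appendix F), so we state it explicitly.

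We write $\mathcal N^*=\mathcal N_{\pi^*}(a^*)$ and define the *reward gap* and the *ranking gap*
$$\Delta=\min_{a\ne a^*}\Delta_a\in(0,2],\qquad \delta=\min_{k\ne l}|\rho_{a^*_k,k}-\rho_{a^*_l,l}|\in(0,1].$$
We also set $\gamma=\min\{\Delta,\delta\}$.

### 3.2. Relation with Certificates

By Assumption 1, only $L+K-2$ inequalities are needed to certify that $a$ is optimal. Of these, $K-1$ state that $\pi\in\Pi(a)$, and $L-1$ state that no $b\in\mathcal N_\pi(a)$ is better than $a$.

Let $J_b$ be the set of positions where $b$ differs from $a$, so that $|J_b|\le2$. Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. For $q\in[0,1]^{J_b}$ and $s\le|J_b|$, define
$$I(q,s)=\min\Big\{\sum_{k\in J_b}\mathrm{kl}(q_k,y_k):\ y\in[0,1]^{J_b},\ \sum_{k\in J_b} y_k\ge s\Big\}.$$
This function is non-decreasing in $s$. It is lower semicontinuous, because $\mathrm{kl}$ is and the constraint is closed in a compact cube. The Pinsker and Cauchy–Schwarz inequalities give
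$$I(q,s)\ge\frac{2}{|J_b|}\Big(s-\sum_kq_k\Big)_+^2\ge\Big(s-\sum_kq_k\Big)_+^2.\tag{1}$$
For $b\in\mathcal N^*$, let $\rho_b=(\rho_{b_k,k})_{k\in J_b}$, $s_b^*=\sum_{k\in J_b}\rho_{a^*_k,k}$ and $I_b=I(\rho_b,s^*_b)$. With the convention $1/\infty=0$, (1) gives
$$C(\rho):=\sum_{b\in\mathcal N^*}\frac{\Delta_b}{I_b}\le\sum_{b\in\mathcal N^*}\frac{|J_b|}{2\Delta_b}.\tag{2}$$

## 4. CRAB Algorithm

CRAB runs *episodes* one after the other, and discards all statistics between them. An episode first searches for a candidate $(a,\pi)$ without using Assumption 1. It then exploits $a$ while testing the certificate at increasing confidence levels. The episode ends only if a test fails.

During the search, $N_e$ is the number of earlier displays of cell $e$ and $\hat\rho_e$ is their average click value, with $\hat\rho_e=0$ if $N_e=0$. During the certification, $N_b$ is the number of times the neighbor $b$ has been recommended since the certification began. The vector $\hat q_b\in[0,1]^{J_b}$ holds the corresponding average clicks at the positions of $J_b$.

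**Algorithm 1** One episode of CRAB

*Search.* For $g=1,2,\dots$:

1. Set $\ell_g=3\log(2Lg)$ and $r_e=\sqrt{\ell_g/\max\{N_e,1\}}$.
2. Let $a$ maximize $\sum_{e\in a}(\hat\rho_e+2r_e)$. Let $\pi$ sort the values $\hat\rho_{a_k,k}$ in non-increasing order, and set $r=\max_{e\in a}r_e$.
3. If $r_e\ge4r$ for all $e\notin a$, and $\hat\rho_{a_{\pi_k},\pi_k}-\hat\rho_{a_{\pi_{k+1}},\pi_{k+1}}\ge3r$ for all $k<K$, stop the search and certify $(a,\pi,g)$. Otherwise recommend $a$.

*Certification of $(a,\pi,g)$.* For stages $m=1,2,\dots$:

4. Set $n_m=2^mg^3$, $w_m=\sqrt{\log n_m/n_m}$ and $\beta_m=\log(m^22^m)$.
5. Recommend $a$ for a block of $n_m$ iterations. Let $p_k$ be the average click at position $k$ in this block.
6. If $p_{\pi_k}-p_{\pi_{k+1}}\le2w_m$ for some $k<K$, end the episode.
7. For each $b\in\mathcal N_\pi(a)$, set $s_b=\sum_{k\in J_b}(p_k-w_m)$. While
$$N_b\,I(\hat q_b,s_b)<\beta_m+2\log(N_b+1),\tag{3}$$
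end the episode if $N_b=n_m$, and recommend $b$ otherwise.

**Remark 1** (Initialization). The left-hand side of (3) is taken to be 0 when $N_b=0$. The statistics $N_b$ and $\hat q_b$ are kept from one stage to the next. CRAB uses neither the horizon nor the gaps.

**Remark 2** (Algorithmic Complexity). A search step solves one linear sum assignment problem, as an iteration of GRAB does. A certification iteration needs $O(L)$ operations and evaluations of $I$. Each evaluation reduces to a convex minimization in at most one variable.

## 5. Theoretical Analysis

The analysis has three parts. We bound the regret of the search, we show that a wrong candidate is soon rejected, and we bound the cost of certifying the right one. Let
$$D=2LK+4K^2\log K,\qquad\Lambda_T=\log\Big(\frac{2L}{\Delta}\min\Big\{T,\frac1\delta\Big\}\Big).$$

**Theorem 1** (Upper Bound on the Regret of CRAB). *Under Assumptions 1 and 2, CRAB satisfies, for all $T\ge2$,*
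$$R(T)\le\sum_{b\in\mathcal N^*}\frac{2}{\Delta_b}\log T+c\,\frac{D}{\Delta}\Lambda_T,\tag{4}$$
$$R(T)\le c\,K\sqrt{LT\log(LT)}.\tag{5}$$
*Moreover,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C(\rho)\le\sum_{b\in\mathcal N^*}\frac{|J_b|}{2\Delta_b}.\tag{6}$$

The generic analysis of CombUCB1 would give $LK^2$ in place of $D$. The following lemma, proved in Appendix B, avoids this loss. It does not need Assumption 1.

**Lemma 1** (Prices for the Cells of a Matching). *Let $\rho$ be any matrix with a unique optimal recommendation $a^*$. There are prices $\lambda_e>0$, for $e\notin a^*$, such that*
$$\sum_{e\in a\setminus a^*}\lambda_e\le\Delta_a\ \text{ for every }a,\qquad\sum_{e\notin a^*}\frac1{\lambda_e}\le\frac D\Delta.$$

The search is controlled by the next lemma, proved in Appendix C.

**Lemma 2** (Regret and Output of the Search). *Under Assumption 2, the step $\tau$ at which the search stops is almost surely finite and larger than 100. There are events $G_g$ with $\mathbb P(G_g^c)\le1/(32L^4g^5)$ such that:*

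1. *if $\tau=g$ and $G_g$ holds, then the candidate is $(a^*,\pi^*)$ and $\gamma\ge\sqrt{\ell_g/g}$;*
2. *the expected regret of the search over its first $T\ge2$ iterations is at most $c\min\{D\Lambda_T/\Delta,\ K\sqrt{LT\log(LT)}\}$.*

The last two lemmas describe the certification. Both hold under Assumptions 1 and 2 for any integer $g>100$. They are proved in Appendices D and E.

**Lemma 3** (Rejection of a Wrong Candidate). *If $(a,\pi)\ne(a^*,\pi^*)$, the certification of $(a,\pi,g)$ lasts at most $12Lg^3$ iterations in expectation.*

**Lemma 4** (Certification of the Right Candidate). *Consider the certification of $(a^*,\pi^*,g)$. Let $N_b(T)$ count the recommendations of $b\in\mathcal N^*$ in its first $T\ge2$ iterations. Then:*

1. *if $\gamma\ge\sqrt{\ell_g/g}$, the certification ends with probability at most $1/8$;*
2. *$\mathbb E[N_b(T)]\le\big(1.5\log T+c\log(4/\Delta_b)\big)/\Delta_b^2$;*
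3. *$\limsup_T\mathbb E[N_b(T)]/\log T\le\mathbb P(\text{the certification never ends})/I_b$.*

*Proof of Theorem 1.* Let $P$ be the probability that an episode ends, and let $X_T$ be the regret of an episode over at most its first $T$ iterations. The $j$-th episode starts with probability $P^{j-1}$, and it is then a fresh copy of the first one. Gaps are non-negative, so
$$R(T)\le\frac{\mathbb E[X_T]}{1-P}.\tag{7}$$
By the first parts of Lemmas 2 and 4, $P\le\sum_g\mathbb P(G_g^c)+1/8\le1/4$.

A wrong candidate is returned at step $g$ only if $G_g$ fails, and one iteration costs at most $K$. By Lemma 3, the certification of wrong candidates contributes to $\mathbb E[X_T]$ at most
$$\sum_{g\ge1}\frac{12KLg^3}{32L^4g^5}\le1.$$
Adding the search and the certification of the right candidate gives
$$\mathbb E[X_T]\le c\frac D\Delta\Lambda_T+1+\sum_{b\in\mathcal N^*}\frac{1.5\log T+c\log(4/\Delta_b)}{\Delta_b}.$$
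Since $\log(4/\Delta_b)\le\Lambda_T$ and $1/(1-P)\le4/3$, (4) follows from (7).

For (5), use the second bound on the search in Lemma 2, and set $x=\sqrt{L\log T/T}$. In the certification of the right candidate, the neighbors with $\Delta_b\le x$ cost at most $xT$ in total. By Lemma 4, and since $1/x\le\sqrt T$, the others cost at most $cL\log T/x$. Both quantities are at most $c\sqrt{LT\log T}$.

For (6), note that the contributions of the search and of wrong candidates are bounded in $T$. The second part of Lemma 4 is uniform in $g$, so the reverse Fatou lemma lets us average the third part over the output of the search. Hence
$$\limsup_{T\to\infty}\frac{\mathbb E[X_T]}{\log T}\le C(\rho)\,\mathbb P(\text{the episode never ends})=C(\rho)(1-P).$$
Together with (7) and (2), this proves (6). ∎

### 5.1. Discussion

Under PBM, $\rho_{i,k}=\theta_i\kappa_k$. Index items and positions by decreasing parameters. Then
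$$\theta_k\kappa_k-\theta_{k+1}\kappa_{k+1}\ge(\theta_k-\theta_{k+1})(\kappa_k-\kappa_{k+1})\ge\Delta,$$
so $\delta\ge\Delta$. The remainder in (4) is therefore at most $c(D/\Delta)\log(2L/\Delta)$, without any knowledge of the order of positions.

Lemma 1 also has a consequence outside the unimodal class. Appendix C shows that the search rule, if never stopped, has regret at most $108D\log(2LT)/\Delta+K$ on every matrix with a unique optimum. For $L=K$, this is of order $K^2\log K\log(KT)/\Delta$, whereas the generic bound for CombUCB1 is of order $K^3\log T/\Delta$.

The constants of CRAB were chosen for the proofs, and we make no claim about its empirical performance.

## 6. Lower Bounds

Let $\mathcal U(\Delta,\delta)$ be the set of instances which satisfy Assumptions 1 and 2, with reward gap at least $\Delta$ and ranking gap at least $\delta$. The next theorem is proved in Appendix F.

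**Theorem 2** (Finite-Time Lower Bound). *Let $L>2K$, $0<\Delta\le1/12$, $0<\delta\le\Delta/K$ and $T\ge L/\Delta^2$. Set $H=\min\{T,(K\delta)^{-2}\}$. Every algorithm, even one which knows $T$, $\Delta$ and $\delta$, satisfies*
$$\sup_{\rho\in\mathcal U(\Delta,\delta)}R(T)\ge c\Big[\frac L\Delta\log\frac{T\Delta^2}{L}+\frac{LK}{\Delta}\Big(1+\log_+\frac{H\Delta^2}{LK}\Big)\Big].$$

**Corollary 1** (Optimal Order of the Regret). *Let $L>\max\{2K,K\log K\}$, $\Delta\le1/12$ and $V:=\min\{T,1/\delta\}\ge(L/\Delta)^4$. Up to universal constants, the minimax regret over $\mathcal U(\Delta,\delta)$ is*
$$\frac L\Delta\log T+\frac{LK}\Delta\log\min\Big\{T,\frac1\delta\Big\},$$
*and CRAB attains it.*

*Proof.* We have $D\le6LK$ and $\Lambda_T\le2\log V$. The bound (4) does not increase with the gaps, which gives the upper bound. The hypotheses of Theorem 2 hold, and $\delta\le K^{-2}$ gives $H\ge V$. Hence $H\Delta^2/(LK)\ge\sqrt V$ and $T\Delta^2/L\ge\sqrt T$, which gives the lower bound. ∎

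In the worst case, relaxed unimodality thus lowers the order of the regret only when $\log T$ is much larger than $\log(1/\delta)$. In particular, no bound $O(L\log T/\Delta)$ holds uniformly over the class. Taking $\Delta=\sqrt{L/T}$ in Theorem 2 also shows that (5) is optimal up to its logarithmic factor when $L>2K$ and $T\ge144L$.

We now turn to the leading constant. Call an algorithm *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ on every instance satisfying Assumptions 1 and 2. The next theorem is proved in Appendix G.

**Theorem 3** (Sharpness of the Leading Constant). *For all $2\le K\le L$ and $\zeta>0$, there is a non-empty open set of instances satisfying Assumptions 1 and 2, with entries within $\zeta$ of $1/2$, on which every consistent algorithm has $\liminf_TR(T)/\log T\ge C(\rho)$. On these sets, the ratio of the two sides of (2) tends to 1 as $\zeta\to0$.*

## 7. Conclusion

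Under relaxed unimodality, certifying the best recommendation costs $(L/\Delta)\log T$, and learning the graph on which to certify it costs $(LK/\Delta)\log\min\{T,1/\delta\}$. In the regime of Corollary 1, CRAB attains both rates in polynomial time, and no algorithm improves their sum by more than a constant factor.

Some questions remain open. Our finite-time lower bound needs $L>2K$, and it does not show that the term $K^2\log K$ is necessary. When $T$ or $1/\delta$ is below $(L/\Delta)^4$, a further logarithmic factor separates Theorems 1 and 2. Finally, we prove that $C(\rho)$ is optimal only on an open set. A smaller constant may be attainable on other instances, or when $\rho$ is known to have rank one.

## Appendix

Appendix A recalls standard tools. Appendices B to E prove Lemmas 1 to 4, and Appendices F and G prove the lower bounds.

## A. Preliminaries

We use the following facts (see Lattimore & Szepesvári, 2020).

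- **Hoeffding.** An average of $n$ independent Bernoulli variables deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2nx^2}$.
- **Ville.** A non-negative supermartingale started at 1 ever reaches $e^\beta$ with probability at most $e^{-\beta}$.
- **Chain rule.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $n$ iterations under $\rho$ and $\rho'$, and let $N_e(n)$ count the displays of $e$. Then $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_e\mathbb E[N_e(n)]\,\mathrm{kl}(\rho_e,\rho'_e)$.
- **Pinsker and Bretagnolle–Huber.** For any event $A$, $|\mathbb P(A)-\mathbb P'(A)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$ and $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

When analyzing a certification, we draw in advance the clicks of every block and an infinite sequence of click vectors for every neighbor $b$. We write $\hat q_b(n)$ for the value of $\hat q_b$ after $n$ samples.

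## B. Proof of Lemma 1 (Prices for the Cells of a Matching)

Relabel the items so that $a^*_k=k$. Build a weighted directed multigraph on $\{0,1,\dots,K\}$ as follows.

- Each cell $(i,k)\notin a^*$ gives an arc of weight $\omega_{i,k}=\rho_{k,k}-\rho_{i,k}$. It goes from $i$ to $k$ if $i\le K$, and from $0$ to $k$ if $i>K$.
- Each $k\in[K]$ has an arc $k\to0$ of weight 0.

To a recommendation $a$, associate the arcs of its cells outside $a^*$, together with the arcs $k\to0$ of the items $k\le K$ it does not display. Their total weight is $\Delta_a$. A vertex $k\in[K]$ has one incoming and one outgoing arc in this set if $a_k\ne k$, and none otherwise. The set therefore splits into simple cycles.

Conversely, each simple cycle is the arc set of a recommendation other than $a^*$. So every simple cycle, and hence every non-empty closed walk, has weight at least $\Delta$.

**Reduced weights.** For $u\in[K]$, let $d(u,v)$ be the least weight of a walk from $u$ to $v$. It is finite, and $d(u,u)=0$. Give an arc $v\to v'$ of weight $\omega$ the reduced weight
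$$\omega'=\frac1K\sum_{u\in[K]}\big[d(u,v)+\omega-d(u,v')\big].$$
Each bracket is non-negative. Along a cycle, the reduced weights have the same sum as the original ones.

**Few reduced weights are small.** Fix $k\in[K]$ and a set $S\subseteq[K]\setminus\{k\}$ of size $s$. Expand $K\sum_{i\in S}\omega'_{i,k}$ as a sum of brackets indexed by $(i,u)$.

- The bracket $(i,k)$ equals $d(k,i)+\omega_{i,k}$, which is at least $\Delta$.
- For distinct $i,j\in S$, the brackets $(i,j)$ and $(j,i)$ add up to
$$d(j,i)+d(i,j)+[\omega_{i,k}-d(i,k)]+[\omega_{j,k}-d(j,k)]\ge\Delta.$$

Hence $K\sum_{i\in S}\omega'_{i,k}\ge\Delta s(s+1)/2$. Take for $S$ the indices of the $s$ smallest values of $\omega'_{i,k}$. The $s$-th smallest value is then at least $\Delta(s+1)/(2K)$, and so
$$\sum_{i\in[K]\setminus\{k\}}\frac1{\omega'_{i,k}}\le\frac{2K}\Delta\sum_{s=1}^{K-1}\frac1{s+1}\le\frac{2K\log K}\Delta.$$

**Prices.** Set $\lambda_{i,k}=\omega'_{i,k}/2$ for $i\le K$, and $\lambda_{i,k}=\Delta/2$ for $i>K$. A simple cycle of weight $W\ge\Delta$ leaves vertex 0 at most once, so the prices of its cells sum to at most $W/2+\Delta/2\le W$. Summing over the cycles of $a$ proves the first inequality. For the second,
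$$\sum_{e\notin a^*}\frac1{\lambda_e}\le\frac{2K(L-K)+4K^2\log K}{\Delta}\le\frac D\Delta.\qquad∎$$

## C. Proof of Lemma 2 (Regret and Output of the Search)

For the analysis, let the search rule continue after $\tau$. Let $G_g$ be the event that $|\hat\rho_e-\rho_e|\le r_e$ for all cells at step $g$. The inequality is automatic when $N_e=0$. Hoeffding's inequality, with a union bound over cells and counts, gives
$$\mathbb P(G_g^c)\le2LKg\,e^{-2\ell_g}\le\frac1{32L^4g^5}.$$
Call step $g$ *good* if $G_g$ holds. The total number $F$ of other steps satisfies $\mathbb E[F]\le1/8$.

At a good step, each index $\hat\rho_e+2r_e$ lies in $[\rho_e+r_e,\rho_e+3r_e]$. The maximizer $a$ therefore satisfies, for every recommendation $a'$,
$$\mu_a-\mu_{a'}\ge\sum_{e\in a'\setminus a}r_e-3\sum_{e\in a\setminus a'}r_e.\tag{8}$$

**Output.** We always have $r\ge\sqrt{\ell_g/g}$, and stopping requires $3r\le1$. Hence $\tau\ge27\log(4\tau)$, which forces $\tau>100$.

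Suppose that the search stops at a good step. Since $|a'\setminus a|=|a\setminus a'|$, (8) gives $\mu_a-\mu_{a'}\ge r$ for all $a'\ne a$. Moreover, consecutive true click probabilities along $\pi$ decrease by at least $3r-2r=r$. This proves the first part of the lemma.

**Regret of the good steps.** Fix $n$. Let $R^\circ$ be the sum of the gaps over the good steps $g\le n$, and let $x_e$ be the number of those steps which display $e\notin a^*$. Apply (8) with $a'=a^*$, and use $\sum_{j=0}^{x-1}\max\{j,1\}^{-1/2}\le2\sqrt x$. This gives
$$R^\circ\le6\sqrt{\ell_n}\sum_{e\notin a^*}\sqrt{x_e}.$$
By Lemma 1, $\sum_e\lambda_ex_e\le R^\circ$, so the Cauchy–Schwarz inequality yields $\sum_e\sqrt{x_e}\le\sqrt{R^\circ D/\Delta}$. It also yields $\sum_e\sqrt{x_e}\le\sqrt{LK\cdot Kn}$. Therefore, on every sample path,
$$R^\circ\le\min\Big\{\frac{36D\ell_n}\Delta,\ 6K\sqrt{Ln\ell_n}\Big\}.\tag{9}$$
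The other steps cost at most $KF$. This proves the gap-free bound of the lemma. It also proves the bound for the unstopped rule quoted in Section 5.1, since only the uniqueness of $a^*$ was used.

**Length of the search.** Suppose that $\tau>n$, and set $M=F+36D\ell_n/\Delta^2\ge1$. By (9), all but at most $M$ of the first $n$ steps are good and select $a^*$. Assume that
$$n-M-1\ge\max\{16M,\ 25\ell_n/\delta^2\},$$
and consider the last such step. Each cell of $a^*$ then has count at least $n-M-1$, and each other cell has count at most $M$. Thus $r_e\ge4r$ outside $a^*$. Also $r\le\delta/5$, so the empirical differences along $\pi^*$ are at least $\delta-2r\ge3r$. The search would stop, which is a contradiction.

It follows that $\tau>n$ implies $n\le17F+cD\ell_n/\gamma^2$. Since $\ell_n\le3\sqrt{2Ln}$, we obtain
$$\tau\le34F+cD^2L/\gamma^4.$$
So $\tau$ is almost surely finite. Jensen's inequality, together with $D\le6L^3$ and $\gamma\ge\Delta\delta/2$, gives $\mathbb E[\ell_\tau]\le c\log(2L/(\Delta\delta))$. Also $\ell_T\le6\log(2LT/\Delta)$. Hence $\mathbb E[\ell_{\min\{\tau,T\}}]\le c\Lambda_T$, and (9) with $n=\min\{\tau,T\}$ completes the proof. ∎

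## D. Proof of Lemma 3 (Rejection of a Wrong Candidate)

We first show that stage $m$ is completed with probability at most $3/(m^22^m)$.

Suppose that $\pi\notin\Pi(a)$. Then two consecutive positions of $\pi$ are in the wrong order. Passing line 6 requires one of their two averages to deviate by more than $w_m$ in a given direction. This has probability at most $2/n_m^2$.

Suppose instead that $\pi\in\Pi(a)$. Then $a\ne a^*$ by Assumption 2, and Assumption 1 provides $b\in\mathcal N_\pi(a)$ with $\mu_b>\mu_a$. Write $q_k=\rho_{b_k,k}$. Outside an event of probability at most $2/n_m^2$, we have $p_k-w_m\le\rho_{a_k,k}$ for all $k\in J_b$. In that case $s_b\le\sum_kq_k$, so $q$ is feasible in the definition of $I(\hat q_b,s_b)$. Completing the loop for $b$ then requires some $n\ge1$ with
$$n\sum_{k\in J_b}\mathrm{kl}(\hat q_{b,k}(n),q_k)\ge\beta_m+2\log(n+1).\tag{10}$$

Let $S_k=n\hat q_{b,k}(n)$ and
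$$Z_n=\prod_{k\in J_b}\frac{\int_0^1y^{S_k}(1-y)^{n-S_k}\,dy}{q_k^{S_k}(1-q_k)^{n-S_k}}.$$
This is a mixture of likelihood ratios, hence a non-negative supermartingale with $Z_0=1$. The integral equals $1/\big((n+1)\binom n{S_k}\big)$, which is at least $(S_k/n)^{S_k}(1-S_k/n)^{n-S_k}/(n+1)$. So (10) implies $Z_n\ge e^{\beta_m}$. By Ville's inequality, this happens for some $n$ with probability at most $e^{-\beta_m}$.

In both cases the probability is at most $2/n_m^2+e^{-\beta_m}\le3/(m^22^m)$, as claimed. Stage $m$ lasts at most $Ln_m$ iterations. The expected length of the certification is thus at most
$$2Lg^3+\sum_{m\ge1}\frac{3}{m^22^m}\,L\,2^{m+1}g^3\le12Lg^3.\qquad∎$$

## E. Proof of Lemma 4 (Certification of the Right Candidate)

**First part.** The hypothesis gives
$$w_m^2\le\frac{3\log g}{g^3}\le\frac{\ell_g}{g^3}\le\frac{\gamma^2}{g^2},$$
so $w_m\le\gamma/100$. Consider the event that, for every $m$, each $p_k$ of block $m$ and each coordinate of each $\hat q_b(n_m)$ is within $\gamma/10$ of its mean. There are at most $3L$ such averages per stage, and $n_m\gamma^2/50\ge2^mg^2\ell_g/50\ge m\ell_g$. The event therefore fails with probability at most $6L\sum_me^{-m\ell_g}\le1/8$.

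On this event, $p_{\pi^*_k}-p_{\pi^*_{k+1}}\ge0.8\gamma>2w_m$, so line 6 never ends the episode. Moreover $s_b-\sum_k\hat q_{b,k}(n_m)\ge\gamma/2$. By (1),
$$n_mI(\hat q_b(n_m),s_b)\ge n_m\gamma^2/4\ge2500\log n_m\ge\beta_m+2\log(n_m+1).$$
So (3) is false when $N_b=n_m$, and line 7 never ends the episode either.

**A pathwise bound.** From now on $g>100$ is arbitrary. Fix $b\in\mathcal N^*$ and $0<\varepsilon\le\Delta_b/40$. Call an integer $n\ge1$ *inaccurate* in either of the following cases:

- $\|\hat q_b(n)-\rho_b\|_\infty>\varepsilon$;
- $n=n_m$ for some $m$, and block $m$ has $p_k-w_m<\rho_{a^*_k,k}-\varepsilon$ for some $k\in J_b$.

Let $\sigma$ be one plus the largest inaccurate integer, with $\sigma=1$ if there is none. For $n\ge c\varepsilon^{-2}\log(1/\varepsilon)$ we have $\sqrt{\log n/n}\le\varepsilon/2$, so $n$ is inaccurate with probability at most $6e^{-n\varepsilon^2/2}$. For such $n$, a union bound gives $\mathbb P(\sigma>n)\le24\varepsilon^{-2}e^{-n\varepsilon^2/2}$. Hence, uniformly in $g$,
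$$\mathbb E[\sigma]\le c\,\varepsilon^{-2}\log(1/\varepsilon).$$

Let $I_b(\varepsilon)$ be the infimum of $I(q,s^*_b-2\varepsilon)$ over $\|q-\rho_b\|_\infty\le\varepsilon$. By (1), $I_b(\varepsilon)\ge(\Delta_b-4\varepsilon)^2\ge0.81\Delta_b^2$. By lower semicontinuity, $\liminf_{\varepsilon\to0}I_b(\varepsilon)\ge I_b$.

Suppose that $b$ is recommended in stage $m$ while its count is $n\ge\sigma$. Then $n_m>n$, so neither $n$ nor $n_m$ is inaccurate. By (3),
$$nI_b(\varepsilon)<\beta_m+2\log(n+1).$$
For $0<\eta\le\Delta_b^2/100$, the inequality $\log y\le y-1$ gives $2\log(n+1)\le\eta n+2\log(2/\eta)$.

Let $m_T$ be the last stage in which a neighbor is recommended during the first $T$ iterations, with $m_T=1$ if there is none. Then $2^{m_T}\le T$, and
$$N_b(T)\le\sigma+1+\frac{\beta_{m_T}+2\log(2/\eta)}{I_b(\varepsilon)-\eta}.\tag{11}$$

**Second part.** Take $\varepsilon=\Delta_b/40$ and $\eta=\Delta_b^2/100$. The denominator in (11) is at least $0.8\Delta_b^2$, and $\beta_{m_T}\le1.2\,m_T\log2+c\le1.2\log T+c$. Taking expectations gives the claim.

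**Third part.** The ratio $\beta_{m_T}/\log T$ is bounded by a universal constant, and its upper limit is at most 1. It tends to 0 if the certification ends. Divide (11) by $\log T$, apply the reverse Fatou lemma, and let $\eta$ and $\varepsilon$ tend to 0. ∎

## F. Proof of Theorem 2 (Finite-Time Lower Bound)

**Planted instances.** Let $\nu=1/(100\sqrt T)$. A *planted* instance is built as follows.

- Each position $k$ has a *favorite* item $f_k$, with $\rho_{f_k,k}>1/2$. The favorites are distinct.
- There may be one further item $j$, the *decoy*, attached to a position $k_0$, with $1/2<\rho_{j,k_0}<\min_k\rho_{f_k,k}$.
- Favorites and decoy have click probability $1/2-\nu$ away from their own position.
- All other items are *neutral*, with click probability $1/2$ everywhere.

The unique optimum is $f=(f_1,\dots,f_K)$. Since $L>2K$, there are at least $K$ neutral items.

Every planted instance satisfies Assumption 1. To see this, take $a\ne f$ and $\pi\in\Pi(a)$. Let $l=\pi_K$, so that $v=\rho_{a_l,l}$ is the smallest click probability in $a$.

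- If $v<1/2$, some neutral item is undisplayed, and it improves position $l$.
- If $v=1/2$, then $f_l$ is undisplayed, and it improves position $l$.
- If $v>1/2$, then $a$ is $f$ with the decoy at $k_0$. So $l=k_0$, and $f_l$ improves this position.

This argument allows favorites with equal click probabilities, which justifies the comment after Assumption 2.

Set $h_k=1/2+\Delta+(K-k+1)\delta\le1/2+2\Delta$. All entries used below lie in $[1/4,3/4]$, where $\mathrm{kl}(x,y)\le6(x-y)^2$. In all the planted instances below, each position which does not hold its favorite costs at least $\Delta$. Let $\bar R$ be the supremum in the theorem. It also bounds the regret at every horizon $n\le T$.

**Cost of finding the favorites.** Draw $f$ uniformly at random, with $\rho_{f_k,k}=h_k$ and no decoy. These instances belong to $\mathcal U(\Delta,\delta)$. Let $n=\lfloor L/(100\Delta^2)\rfloor$, so that $L/(200\Delta^2)\le n\le T$.

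Fix $k$ and condition on the other favorites. There remain $m=L-K+1\ge\max\{4,L/2\}$ candidates for $f_k$. Let $\mathbb P_i$ be the law of the first $n$ iterations when $f_k=i$, and let $\mathbb Q$ be their law when all candidates are neutral. The chain rule gives
$$\frac1m\sum_i\mathrm{KL}(\mathbb Q,\mathbb P_i)\le\frac{24\Delta^2n}{m}+6n\nu^2\le\frac12.$$
By the Pinsker and Jensen inequalities, $\frac1m\sum_i\mathbb E_i[N_{i,k}(n)]\le n/m+n/2\le3n/4$. Summing the resulting losses over the positions yields
$$\bar R\ge\frac{K\Delta n}4\ge\frac{LK}{800\Delta}.\tag{12}$$

**Cost of excluding a hidden favorite.** Let $\rho$ be the instance above with $f_k=k$. For $i>K$ and $k\in[K]$, define a planted instance $\rho^{i,k}$ by two changes.

- Item $i$ becomes the favorite of position $k$, with click probability $1/2+3\Delta$.
- Item $k$ becomes the decoy of position $k$. Its click probability there is lowered to $1/2+\Delta$ if $k<K$, and stays $h_K$ if $k=K$.

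This instance also belongs to $\mathcal U(\Delta,\delta)$. The entry $(k,k)$ moves by at most $K\delta$. Over $n\le T$ iterations, the divergence from $\rho$ to $\rho^{i,k}$ is therefore at most
$$54\Delta^2\,\mathbb E_\rho[N_{i,k}(n)]+6n\nu^2+6nK^2\delta^2\,\mathbb 1\{k<K\}.$$

We use two choices of a set $S$ of cells and a horizon $n$:
$$S=\{(i,K):i>K\},\ n=T,\qquad\text{and}\qquad S=\{(i,k):i>K,\ k\in[K]\},\ n=\lfloor H\rfloor.$$
In both cases the last two terms of the divergence add up to at most 7.

Put $z=\Delta\bar R/|S|$. Since $\Delta\sum_{e\in S}\mathbb E_\rho[N_e(n)]\le\bar R$, some $(i,k)\in S$ has divergence at most $54z+7$. Displaying this cell costs at least $\Delta$ under $\rho$, and omitting it costs at least $\Delta$ under $\rho^{i,k}$. The Bretagnolle–Huber inequality for the event $\{N_{i,k}(n)>n/2\}$ gives
$$2\bar R\ge\frac{n\Delta}4e^{-54z-7}.$$
Hence $n\Delta^2/|S|\le8ze^{54z+7}\le e^{62z+7}$. By (12), $z\ge1/800$, so $\log(2n\Delta^2/|S|)\le cz$.

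For the first choice, $L/2\le|S|\le L$, which gives $\bar R\ge c(L/\Delta)\log(T\Delta^2/L)$. For the second, $LK/2\le|S|\le LK$ and $2n\ge H$, which gives $\bar R\ge c(LK/\Delta)\log_+(H\Delta^2/(LK))$. Averaging these two bounds with (12) proves the theorem. ∎

## G. Proof of Theorem 3 (Sharpness of the Leading Constant)

**A reference matrix.** For $k\in[K]$ and $i\in[L]$, define
$$u_k(i)=\begin{cases}k-i&\text{if }i\le k,\\0&\text{if }i=k+1,\text{ or if }k=K<i,\\-1&\text{otherwise,}\end{cases}\qquad\rho^\circ_{i,k}=\frac12+\xi\sum_{l=k}^K\big(2K^2+u_l(i)\big).$$
Here $\xi>0$ is small enough for all entries to be at distance less than $\min\{\zeta,1/4\}$ from $1/2$. Since $|u_l(i)|\le K-1$, every entry of column $k$ exceeds every entry of column $k+1$. So $\Pi(a)$ contains only the identity ranking, for every $a$.

Let $a^\circ=(1,\dots,K)$, and call its $L-1$ neighbors *moves*. For a move $b$, put $\Gamma_b=\mu_{a^\circ}-\mu_b$. The sets of cells $b\setminus a^\circ$ are pairwise disjoint. Call a recommendation $a$ *simple* if it is obtained from $a^\circ$ by applying moves which change disjoint sets of positions. In that case, $\mu_{a^\circ}-\mu_a$ is the sum of $\Gamma_b$ over the applied moves.

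Suppose that item $i$ is at position $k$. Suppose also that item $j$ is at position $k+1$, or that $k=K$ and $j$ is undisplayed. Under $\rho^\circ$, exchanging them changes the reward by $\xi(u_k(j)-u_k(i))$. In particular, $\Gamma_b=0$ for every move. If $j\le k$ and $i>j$, the change is positive unless $j=k$ and $u_k(i)=0$.

We claim that, under $\rho^\circ$, a recommendation $a$ with no strictly better neighbor is simple. Scan the positions from left to right, and suppose that $\{a_1,\dots,a_{j-1}\}=[j-1]$ and $a_j\ne j$. Let $k+1$ be the position of item $j$, with $k=K$ if it is undisplayed. Then $k\ge j$ and $a_k>j$. By the previous paragraph, $k=j$ and $u_j(a_j)=0$. So $a$ contains a move starting at position $j$, and the scan resumes after that move. This proves the claim. It follows that every non-simple recommendation is strictly worse than $a^\circ$ under $\rho^\circ$.

**An open set of instances.** By continuity, $\rho^\circ$ has an open neighborhood $W\subset(0,1)^{L\times K}$, with entries within $\zeta$ of $1/2$, on which three properties hold:

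- the columns remain strictly ordered;
- every non-simple recommendation has a strictly better neighbor;
- every non-simple $a$ satisfies $\mu_{a^\circ}-\mu_a>\sum_b|\Gamma_b|$.

Take a matrix in $W$ for which all $\Gamma_b$ are non-zero and at most one is negative. Its unique optimum is the move with negative $\Gamma_b$ if there is one, and $a^\circ$ otherwise. Any other simple recommendation either contains a move with $\Gamma_b>0$, which can be undone, or is $a^\circ$ and has the optimum as a neighbor. Such a matrix therefore satisfies Assumptions 1 and 2.

Let $O$ be the set of matrices in a sufficiently small open ball around $\rho^\circ$ for which all $\Gamma_b>0$. This set is open. It is non-empty, as one sees by slightly raising the entries $\rho^\circ_{k,k}$. On $O$ we have $a^*=a^\circ$ and $\Delta_b=\Gamma_b$.

**Change of measure.** Fix $\rho\in O$ and a move $b$. Since $\mathrm{kl}(x,y)$ increases as $y$ moves away from $x$, the minimizer $y$ defining $I_b$ satisfies $y_k\ge\rho_{b_k,k}$ and $\sum_k(y_k-\rho_{b_k,k})=\Delta_b$.

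Let $\rho'$ be obtained from $\rho$ by setting the entries of $b\setminus a^*$ to $y_k+\varepsilon$. If the ball and $\varepsilon>0$ are small enough, then $\rho'\in W$. Only $\Gamma_b$ has changed, and it is now negative. So $\rho'$ satisfies both assumptions and has optimum $b$.

Let $M_b(T)$ count the iterations up to $T$ which display at least one cell of $b\setminus a^*$, and let $I'=\sum_{k\in J_b}\mathrm{kl}(\rho_{b_k,k},y_k+\varepsilon)$. The counted iterations are sub-optimal under $\rho$, and all the others are sub-optimal under $\rho'$. Apply the chain rule and the Bretagnolle–Huber inequality to the event $\{M_b(T)>T/2\}$. For some $c'>0$ independent of $T$,
$$R_\rho(T)+R_{\rho'}(T)\ge c'\,T\exp\big(-I'\,\mathbb E_\rho[M_b(T)]\big).$$
Consistency gives $\liminf_T\mathbb E_\rho[M_b(T)]/\log T\ge1/I'$, and $I'\to I_b$ as $\varepsilon\to0$.

For every $a$, the gap $\Delta_a$ is at least the sum of $\Delta_b$ over the moves $b$ such that $a$ meets $b\setminus a^*$. This is an equality if $a$ is simple, and it follows from the definition of $W$ otherwise. Hence $R(T)\ge\sum_b\Delta_b\,\mathbb E_\rho[M_b(T)]$, and $\liminf_TR(T)/\log T\ge C(\rho)$.

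Finally, the choice $y_k=\rho_{b_k,k}+\Delta_b/|J_b|$ is feasible for $I_b$, and $\mathrm{kl}(x,y)=(2+o(1))(x-y)^2$ as $x,y\to1/2$. So $I_b\le(2+o(1))\Delta_b^2/|J_b|$ as $\zeta\to0$. Together with (1), this proves the last assertion. ∎
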